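\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite,graphicx}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\textnormal{Net-Reg}}
\newcommand{\CCV}{\textnormal{Net-CCV}}
\newcommand{\KKT}{\textnormal{KKT-Reg}}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{\textbf{The Communication Complexity of Distributed Online Optimization with Nonconvex Losses and Nonconvex Time-Varying Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many bits the agents of a time-varying directed network must transmit to attain a given first-order regret. The loss and constraint functions may be nonconvex, are fixed in advance by an adversary, and have $\nu$-H\"older gradients, $\nu\in(0,1]$. For a fixed network and dimension, we show that with $b$ bits per agent over all $T$ iterations the minimax regret is $\sqrt T+Tb^{-(1+\nu)/2}$, up to logarithmic factors. For Lipschitz gradients, about $\sqrt T$ bits in total are therefore necessary and sufficient for regret of order $\sqrt T$. We give two algorithms that attain this rate with one-bit messages. The first allows arbitrary nonconvex constraints, whose values and gradients are observed, and controls a Karush--Kuhn--Tucker (KKT) regret without any feasibility assumption. The second uses only two-point bandit feedback and covers a class of constraints that includes all feasible convex ones. Its cumulative constraint violation is polylogarithmic in $T$, without Slater's condition. A target tracking example gives the matching lower bound, even under full information.
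\end{abstract}

\begin{IEEEkeywords}
Bandit feedback, communication complexity, cumulative constraint violation, distributed online optimization, nonconvex constraints.
\end{IEEEkeywords}

\section{Introduction}
In distributed online optimization, $n$ agents repeatedly choose decisions $x_{i,t}$ from a convex set $\X\subseteq\mathbb{R}^p$. Each agent then learns about its own loss $f_{i,t}$, but is evaluated on the average loss $f_t$ of the network. For nonconvex losses, Lu and Wang \cite{Lu} proposed to measure performance by the first-order regret
\[
\frac1n\sum_{i=1}^n\sup_{u}\sum_{t=1}^T\ip{\nabla f_t(x_{i,t})}{x_{i,t}-u}.
\]
Zhang et al.\ \cite{Zhang} studied this metric with time-varying convex constraints, bandit feedback and compressed communication over time-varying directed graphs. Their work is our starting point.

Communication is usually reduced by compressing the message sent in each iteration \cite{Tu,Cao,Zhang}. Every agent then still sends $T$ messages, and in \cite{Zhang} each new neighbor also receives an uncompressed vector. For convex losses and a worst-case compressor of quality $\omega$, the regret scales as $\sqrt{T/\omega}$ \cite{YangA,YangB}. For $K$ prescribed communication rounds it is $\Omega(T/\sqrt K)$ \cite{Wan}. These results suggest that regret $\sqrt T$ requires communication linear in $T$. On the other hand, a randomized learner that changes its decision $K$ times can have regret of order $\sqrt T+T/K$ \cite{Sherman,Agarwal24}. That guarantee relies on convexity and concerns function values. \emph{How many bits are needed to attain a given first-order regret?} (Question~1)

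With two-point feedback and regret $\mathcal{O}(\sqrt T)$, the cumulative constraint violation in \cite{Zhang} is $\mathcal{O}(T^{3/4})$, and $\mathcal{O}(\sqrt T)$ under Slater's condition. For a single learner with convex losses and full information, the best published bounds that we know at this regret are of order $\sqrt T$ \cite{Sinha,Sarkar}, and $T^{1/3}$ in the plane \cite{Bala}. \emph{How small can the violation be when the agents use no more bits than the regret alone requires?} (Question~2)

The constraints in these studies are convex. Nonconvex constraints are treated in \cite{Ji}, for one learner and the different metric of local regret. \emph{Do nonconvex time-varying constraints increase the amount of communication needed?} (Question~3)

The contributions of this paper are as follows.
\begin{itemize}
\item Theorem~1 allows arbitrary smooth nonconvex constraints. With $\tO(K)$ bits per agent, the KKT regret is $\tO(\sqrt T+TK^{-(1+\nu)/2})$. This is the optimal rate even without constraints, which answers Question~3 for this metric.
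\item Theorem~2 gives the same rate under two-point feedback on both losses and constraints, together with polylogarithmic violation. For $\nu=1$ and regret of order $\sqrt T$, it reduces the communication of \cite{Zhang} from $T$ messages to $\tO(\sqrt T)$ bits and the violation from $\mathcal{O}(T^{3/4})$ to $\tO(1)$. This answers Question~2.
\item Theorem~3 is a matching lower bound for all randomized protocols and all graph sequences. With the upper bounds it answers Question~1. The exponent $(1+\nu)/2$ comes from the first-order metric, which forces the agents to track a random walk.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Comparison at regret of order $\sqrt T$, ignoring logarithmic factors.}
\resizebox{\linewidth}{!}{
\begin{tabular}{c|c|c|c|c|c}
\hline
Reference & Losses & Constraints & Feedback & Violation & Communication per agent\\ \hline
\cite{YangB} & Convex & None & Gradient & -- & $T$ messages\\
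\cite{Sinha,Sarkar} & Convex & Convex & Full information & $\sqrt T$ & Centralized\\
\cite{Zhang} & Nonconvex & Convex & Two-point & $T^{3/4}$ ($\sqrt T$ with Slater) & $T$ messages\\ \hline
Theorem 1 & Nonconvex & Nonconvex & Two-point ($f$), gradient ($g$) & Part of KKT regret & $T^{1/(1+\nu)}$ bits\\
Theorem 2 & Nonconvex & Assumption 5 & Two-point & Polylogarithmic & $T^{1/(1+\nu)}$ bits\\
Theorem 3 & Even convex & None & Full information & -- & At least $T^{1/(1+\nu)}$ bits\\ \hline
\end{tabular}}
\end{table}

TABLE~I summarizes the comparison. The algorithms build on continuous exponential weights \cite{Cover}, two-point estimation \cite{ADX}, interleaving to absorb delays \cite{WO}, and cuts through a centroid \cite{BV}. The communication rule combines the dyadic decomposition of prefix sums \cite{Dwork} with multilevel subsampling \cite{Rhee}. Its analysis telescopes squared sums across scales, as in selective prediction \cite{Drucker,Qiao}.

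Section~II formulates the problem. Sections~III and~IV present the two algorithms, Section~V gives the lower bound, and Section~VI concludes. The proofs are in the Appendix.

\noindent\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm, $\mathbb{B}^p$ is the unit ball, $\|a\|_H^2=\ip{a}{Ha}$, $[z]_+=\max\{z,0\}$ and $[n]=\{1,\dots,n\}$. $\E_\mu$ integrates the variable $u$ against $\mu$. $\tO$ hides a factor polynomial in $\ln T$ and in the constants $p,n,m,B,L$ below.

\section{Problem Formulation}
At iteration $t$ the agents are connected by a directed graph $([n],\mathcal{E}_t)$, where $n\ge2$. The global loss is $f_t=\frac1n\sum_if_{i,t}$. There are $m\ge1$ scalar constraints $g_t=(g_t^1,\dots,g_t^m)\le\mathbf{0}$, and each index $\ell\in[m]$ is owned by one agent. Under two-point feedback, agent $i$ observes its own functions at $x_{i,t}$ and at one more point of $\X$.

In each iteration an agent either stays silent or broadcasts one bit to its current out-neighbors. It knows its index, $T$, $\X$ and the constants below, but need not know its neighbors. The \emph{communication cost} is the largest expected number of bits broadcast by one agent over all $T$ iterations.

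\begin{assumption}
$\X$ is closed and convex, and $r\mathbb{B}^p\subseteq\X\subseteq\mathbb{B}^p$ for some $r>0$.
\end{assumption}
\begin{assumption}
The functions $f_{i,t}$ and $g_t^\ell$ are fixed before the first iteration. Their gradients exist and have norm at most $1$ on $\X$.
\end{assumption}
\begin{assumption}
For some $\nu\in(0,1]$ and $L\ge1$, each of these functions $h$ satisfies $\|\nabla h(x)-\nabla h(y)\|\le L\|x-y\|^\nu$ on $\X$.
\end{assumption}
\begin{assumption}
The union of any $B$ consecutive graphs is strongly connected.
\end{assumption}

Let $z_t^\ell(u;x)=g_t^\ell(x)+\ip{\nabla g_t^\ell(x)}{u-x}$ be the linearized constraint. For a penalty parameter $\lambda\ge1$, define
\begin{align}
P_t(u;x)&=\ip{\nabla f_t(x)}{u-x}+\lambda\sum_{\ell=1}^m[z_t^\ell(u;x)]_+,\nonumber\\
\KKT_\lambda(T)&=\frac1n\sum_{i=1}^n\sup_{u\in\X}\sum_{t=1}^T\big(P_t(x_{i,t};x_{i,t})-P_t(u;x_{i,t})\big).\label{kkt}
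\end{align}
This is an online form of the standard criticality measure for exact penalty functions \cite{Cartis}. For constant functions and a constant decision $x$, it vanishes exactly when $x$ minimizes $P(\cdot;x)$ over $\X$. At a feasible $x$, that is the KKT condition with multipliers at most $\lambda$.

To bound regret and violation separately we use the comparator set
\[
\mathcal{X}_T=\{u\in\X:\ z_t^\ell(u;x)\le0\text{ for all }t,\ \ell\text{ and }x\in\X\text{ with }g_t^\ell(x)>0\}
\]
and the metrics
\[
\Reg(T)=\frac1n\sum_{i=1}^n\sup_{u\in\mathcal{X}_T}\sum_{t=1}^T\ip{\nabla f_t(x_{i,t})}{x_{i,t}-u},\qquad
\CCV(T)=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.
\]
Taking $x=u$ shows that every point of $\mathcal{X}_T$ is feasible. For convex constraints $z_t^\ell(u;x)\le g_t^\ell(u)$, so $\mathcal{X}_T$ is the whole feasible set. The two metrics are then those of \cite{Zhang}, and $\Reg+\lambda\,\CCV\le\KKT_\lambda$. Only Theorem~2 needs the next assumption.

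\begin{assumption}
$\mathcal{X}_T$ is nonempty.
\end{assumption}

\begin{remark}
The unit bounds in Assumptions 1--2 are a matter of scaling. Assumption~5 holds whenever the constraints are star-convex about a common feasible point. Unlike \cite{Zhang}, we need no doubly stochastic weights, but we impose Assumption~3 on the constraints too. In Theorem~2 it serves, for the constraints, only to choose the probing radius $\delta$. That theorem thus holds for any continuously differentiable constraints satisfying Assumptions 2 and 5, once $\delta$ is small enough.
\end{remark}

\section{Algorithm for Arbitrary Nonconvex Constraints}
In this section the losses are observed through two-point feedback, and the owner of a constraint observes its value and gradient at the decision.

\subsection{Algorithm Description}
We assume that $T$ exceeds a suitable polynomial in $p,n,m,B$. Otherwise all stated bounds hold for agents that silently play $0$. The first four components below are shared by both algorithms.

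\emph{Posting.} Time is cut into frames of $(n-1)B$ iterations, assigned to the agents by a fixed schedule. An agent \emph{posts} a bit by broadcasting it throughout one of its frames. Whoever hears the bit repeats it until the frame ends. By Assumption~4, the set of informed agents grows in every $B$ iterations until it contains everyone. A posted bit costs each agent at most $(n-1)B$ bits, and an unused frame costs nothing.

\emph{Steps.} Frames are grouped into slots of $\Lambda=\mathcal{O}(n^2Bmp\ln T)$ iterations. A slot allows two passes, in each of which every agent can post $\mathcal{O}(mp\ln T)$ bits. We run two independent copies of the algorithm, one on the odd slots and one on the even slots. Each copy posts while the other plays. All three metrics are subadditive over the copies, so we describe and analyze one copy.

The slots of this copy are called \emph{steps}. Throughout step $k$, all agents play the same point $x_k$, computed from posted data. Let $F_k$ be the average of $f_t$ over the step. Given $K\in[1,T]$, let $M=2^J$ be the least power of two with $M\ge\max\{2,T/K\}$. By appending dummy iterations with $f_{i,t}\equiv0$ and $g_t^\ell\equiv-1$, we take the number of steps to be $N=M\lceil T/M\rceil\le3T$. Set
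\begin{gather}
G=2p+m,\quad L_1=(2m+1)L,\quad \gamma=\gamma_0p^{-4},\quad \xi=T^{-1},\quad\varepsilon=T^{-7},\quad \X_\xi=(1-\xi)\X,\nonumber\\
\delta=\min\{r\xi,(\varepsilon/L)^{1/\nu}\},\qquad
\eta=\min\Big\{\frac1{\sqrt T},\ \frac{\gamma K^{-(1-\nu)/2}}{160\,GL_1MJ}\Big\},\label{par}
\end{gather}
where $\gamma_0$ is a small absolute constant. Decisions will lie in $\X_\xi$, so probes at distance $\delta$ lie in $\X$.

\emph{Gradient estimates.} In each iteration $t$ of step $k$, agent $i$ tosses a fair coin. On heads it draws a uniform unit vector $w$ and forms
\[
\frac{2p}{\delta}\big(f_{i,t}(x_k+\delta w)-f_{i,t}(x_k)\big)w.
\]
On tails it forms the zero vector. It rounds each coordinate toward zero to a multiple of $\varepsilon/(2p)$. Let $\hat c_k$ be the average of the $n\Lambda$ vectors formed in step $k$. Each algorithm uses a vector $c_k$, with $\|c_k\|\le G$, which is a sum of such local contributions on a grid. To \emph{reveal} a sum of the $c_k$, every agent posts its share exactly, using $\mathcal{O}(p\ln T)$ bits.

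\emph{Blocks.} The routine $\mathrm{Block}(y,H,\eta')$ runs for $M$ steps, numbered $1,\dots,M$. For $l\in[M-1]$, let $2^{j(l)}$ be the largest power of two dividing $l$, and put
\[
C_l=\sum_{l-2^{j(l)}<k\le l}c_k,\qquad q_l=\frac{2^{j(l)}}M,\qquad\beta_j=8-\frac{4j}{J}.
\]
After step $l$, agent~1 draws an independent $\chi_l\sim\mathrm{Bernoulli}(q_l)$. If $\chi_l=1$, it posts a bit and $C_l$ is revealed. With $\mathcal{P}_k=\{l:l<k\le l+2^{j(l)}\}$, the decision is
\begin{equation}
x_k=y-Ha_k,\qquad a_k=\eta'\sum_{l\in\mathcal{P}_k}\beta_{j(l)}\frac{\chi_l}{q_l}C_l.\label{hint}
\end{equation}
When the block ends, its total $C=\sum_kc_k$ is revealed. Since $\sum_lq_l=J/2$, a block costs $\tO(1)$ bits in expectation.

The sums $C_l$, $l\in\mathcal{P}_k$, add up to $c_1+\dots+c_{k-1}$. Thus \eqref{hint} imitates a gradient method that communicates after every step. Short windows get slightly larger weights than long ones, and the resulting gain pays for the variance of the subsampling.

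\emph{Constraints.} For $t$ in step $k$, let $\hat z_t^\ell$ be the affine function $z_t^\ell(\cdot;x_k)$ with its coefficients rounded as above. Rounding changes its gradient, and its values on $\X$, by at most $\varepsilon$. The owner splits the penalty at the center $y$ of the block:
\[
[\hat z_t^\ell]_+=\sigma_t^\ell\hat z_t^\ell+\psi_t^\ell,\qquad\sigma_t^\ell=\mathbf 1\{\hat z_t^\ell(y)>0\},\qquad\psi_t^\ell=[(1-2\sigma_t^\ell)\hat z_t^\ell]_+.
\]
The remainder $\psi_t^\ell$ is convex and $1$-Lipschitz, vanishes at $y$, and takes values in $[0,2]$ on $\X$. It can be posted with $\mathcal{O}(p\ln T)$ bits, since it vanishes on $\X$ unless $|\hat z_t^\ell(y)|\le2$. The linear parts are included in
\begin{equation}
c_k=\hat c_k+\frac1\Lambda\sum_{t\in\text{step }k}\sum_{\ell=1}^m\sigma_t^\ell\nabla\hat z_t^\ell.\label{ck}
\end{equation}
The remainders are sampled once per block.

\begin{algorithm}[ht]
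\caption{Subsampled Exponential Weights with Exact Penalties}
\begin{algorithmic}
\STATE Replace each $f_{i,t}$ by $f_{i,t}/\lambda$, and set $Q\equiv0$.
\FOR{each of the $N/M$ blocks}
\STATE Compute the mean $y$ and covariance $H$ of the density $\mu\propto e^{-\eta Q}$ on $\X_\xi$.
\STATE Run $\mathrm{Block}(y,H,\eta)$ with $c_k$ from \eqref{ck}, and let $C$ be its total.
\STATE Agent 1 draws and posts a uniformly random iteration $\tau$ of the block.
\STATE The owners post $\psi_\tau^1,\dots,\psi_\tau^m$.
\STATE Set $\hat\psi=M\sum_\ell\psi_\tau^\ell$ and $Q\leftarrow Q+\ip C\cdot+\hat\psi/2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
\begin{theorem}
Let Assumptions 1--4 hold, $K\in[1,T]$ and $\lambda\ge1$. Algorithm~1 has communication cost $\tO(K)$, and
\[
\E[\KKT_\lambda(T)]=\lambda\,\tO\big(\sqrt T+TK^{-(1+\nu)/2}\big).
\]
\end{theorem}
\begin{proof}
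See Appendix B.
\end{proof}

\begin{remark}
Neither feasibility nor a constraint qualification is assumed. With unlimited communication, the rate $\sqrt T$ would follow from online convex optimization applied to $P_t(\cdot;x_t)$. The content of the theorem is the number of bits. The exact penalty is nonsmooth, yet the exponent depends only on the smoothness of $f_{i,t}$ and $g_t^\ell$.
\end{remark}

\section{Algorithm with Two-Point Bandit Feedback\\ and Polylogarithmic Violation}
In this section the constraints, too, are observed only at two points.

\subsection{Algorithm Description}
Let $c_k=\hat c_k$. With a large absolute constant $C_0$, set
\begin{gather*}
\alpha=\frac{\gamma^2}{2p\ln T},\qquad\eta_s=\frac{\eta}{(1+\alpha)^s},\qquad N_0=\lceil C_0p^2\gamma^{-2}\ln^5T\rceil,\\
\bar s=2+\Big\lfloor\frac{\ln\big(2(p\ln T+T)/\gamma^2\big)}{\ln(1+\alpha)}\Big\rfloor.
\end{gather*}
Both $N_0$ and $\bar s$ are $\tO(1)$. The algorithm maintains a convex function $Q$ and proceeds in stages. Stage $s$ uses the fixed density $\mu\propto e^{-\eta_sQ}$ on $\X_\xi$, with mean $y$ and covariance $H$. Write
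\begin{equation}
v(u)=H^{-1/2}(u-y),\qquad\Delta(u)=\eta_s\Big(Q(u)-\min_{\X_\xi}Q\Big).\label{v}
\end{equation}

When its coin shows tails, an agent uses its second query for the constraints. It draws $w\sim\mathcal N(0,I)$ and probes the direction $\tilde w=H^{1/2}w/\|H^{1/2}w\|$. For each of its constraints with $g_t^\ell(x_k)>4\xi$, it stores the \emph{record} $(w,d)$, where
\[
d=\|H^{1/2}w\|\,\frac{g_t^\ell(x_k+\delta\tilde w)-g_t^\ell(x_k)}{\delta}.
\]
Once an index $\ell$ has $N_0$ records in the current stage, its owner averages over them:
\[
\hat A=\frac1{N_0}\sum\sign(d)\,w,\qquad\hat\Sigma=\frac1{N_0}\sum\ln|d|\,(ww^\top-I).
\]
It selects $\hat A/\|\hat A\|$ if $\|\hat A\|\ge\sqrt\gamma$, and otherwise a unit eigenvector for the largest eigenvalue of $\hat\Sigma$. (If some $d=0$, the choice is arbitrary.) The second case is needed because the gradients of violated constraints can cancel. At the end of the step, the owner raises an \emph{alarm} by posting a unit vector $\theta$ within distance $\sqrt\gamma$ of its selection. Simultaneous alarms are resolved in favor of the smallest $\ell$. The alarm defines the cut
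\begin{equation}
\kappa(u)=\Big[\ip{\theta}{v(u)}-\frac{7p+3\Delta(u)}{800p}\Big]_+.\label{cut}
\end{equation}
The term $\Delta(u)$ protects feasible points far from $y$ against the error in $\theta$.

\begin{algorithm}[ht]
\caption{Subsampled Exponential Weights with Bandit Cuts}
\begin{algorithmic}
\STATE Set $Q\equiv0$. The algorithm stops after step $N$.
\FOR{$s=0,\dots,\bar s-1$}
\STATE Compute the mean $y$ and covariance $H$ of $\mu\propto e^{-\eta_sQ}$. Set $S=0$ and discard all records.
\REPEAT
\STATE Run $\mathrm{Block}(y-4\eta_sHS,\,H,\,\eta_s)$, ending it early if an alarm is raised.
\STATE Add the revealed total of the steps played in this block to $S$.
\UNTIL{an alarm has been raised or $\eta_s\|S\|_H\ge\gamma$}
\STATE Set $Q\leftarrow Q+\ip S\cdot+\kappa/\eta_s$, with $\kappa$ from \eqref{cut} after an alarm and $\kappa\equiv0$ otherwise.
\ENDFOR
\STATE If any steps remain, play $0$ silently.
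\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
\begin{theorem}
Let Assumptions 1--5 hold and $K\in[1,T]$. Algorithm~2 has communication cost $\tO(K)$, and
\[
\E[\Reg(T)]=\tO\big(\sqrt T+TK^{-(1+\nu)/2}\big),\qquad\E[\CCV(T)]=\tO(1).
\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
Let $\nu=1$ and $\vartheta\in[1/2,1)$. At regret $\mathcal{O}(T^\vartheta)$, the two-point algorithm of \cite{Zhang} communicates in every iteration and has violation $\mathcal{O}(T^{1-\vartheta/2})$, or $\mathcal{O}(T^{1-\vartheta})$ under Slater's condition. Theorem~2 gives regret $\tO(T^\vartheta)$ and violation $\tO(1)$ with $\tO(T^{1-\vartheta})$ bits. It applies even if the feasible set is a single point.
\end{remark}

\section{A Target Tracking Example and the Lower Bound}
Suppose that only agent~1 senses a target $y_t$ moving on the first coordinate axis. Let
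\begin{equation}
f_{1,t}(x)=\frac{|x^{(1)}-y_t|^{1+\nu}}{2(1+\nu)},\qquad f_{i,t}\equiv0\ \ (i\ne1),\qquad g_t^\ell\equiv-1,\label{ex}
\end{equation}
where $x^{(1)}$ is the first coordinate of $x$. If the target is a martingale, the expected first-order regret against its \emph{final} position is proportional to $\sum_t\E|x_{i,t}^{(1)}-y_t|^{1+\nu}$. A static comparator thus forces every agent to follow the whole path.

The next theorem allows messages of any length, shared randomness, knowledge of the graphs, and full information about an agent's own functions. Silence and the timing of messages are free.

\begin{theorem}
Fix $\nu\in(0,1]$, $T\ge2$, $b\ge1$, a set $\X$ satisfying Assumption~1, and any graph sequence. Suppose that an algorithm has communication cost at most $b$ on every instance. Then there are convex losses satisfying Assumptions 2--3 for which, with $g_t^\ell\equiv-1$,
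\[
\E[\KKT_\lambda(T)]=\E[\Reg(T)]\ge\frac{c\,r^2}{n}\Big(\sqrt T+\frac{T}{(b\ln T)^{(1+\nu)/2}}\Big).
\]
Here $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
Theorems 1--3 show that $T^{1/(1+\nu)}$ bits are necessary and sufficient for regret $\tO(\sqrt T)$, up to logarithmic factors. Function-value regret behaves differently on the same instances. Agent~1 can run the lazy algorithm of \cite{Agarwal24} on the step averages and post each new decision. This gives function-value regret $\tO(\sqrt T+T/b)$ for every $\nu$. For $\nu<1$, first-order regret therefore needs polynomially more communication on these instances.
\end{remark}

\section{Conclusions}
We determined the trade-off between first-order regret and transmitted bits as a function of the horizon, the budget and the smoothness exponent. The same trade-off holds for the KKT regret under arbitrary smooth constraints. Under Assumption~5 it is compatible with two-point feedback and polylogarithmic violation.

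The results concern communication, not computation: the agents compute means and covariances of log-concave densities exactly. The polynomial factors in the dimension and the network size are large and are not matched by the lower bound. We have not treated one-point feedback, or bandit feedback on the constraints without Assumption~5.

\appendix

\noindent\emph{A. Useful Lemmas}

Put $R_*=\sqrt T+TK^{-(1+\nu)/2}$ and $\varpi=6\eta G^2+L_1K^{-(1+\nu)/2}+1/T$. Since $M\le2T/K$, \eqref{par} gives
\begin{equation}
1/\eta+T\varpi+M=\tO(R_*),\qquad\eta GMJ\le\gamma/160.\label{sizes}
\end{equation}
We write $\E_k$ for the expectation conditional on everything before step $k$.

\begin{lemma}\label{est}
We have $\|\hat c_k\|\le2p$ and $\|\E_k\hat c_k-\nabla F_k(x_k)\|\le2p\varepsilon$. Moreover,
\[
\E\sup_{u\in\X}\Big|\sum_{k=1}^N\ip{\nabla F_k(x_k)-\hat c_k}{x_k-u}\Big|=\tO(\sqrt T).
\]
\end{lemma}
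\begin{proof}
A difference quotient has absolute value at most $1$ and is within $L\delta^\nu\le\varepsilon$ of the directional derivative. Since $\E[ww^\top]=I/p$ and rounding moves a vector by at most $\varepsilon$, the first two claims follow. The vectors $n_k=\hat c_k-\E_k\hat c_k$ are martingale differences. Hence $\E|\sum_k\ip{n_k}{x_k}|$ and $\E\|\sum_kn_k\|$ are at most $2p\sqrt N$. The bias adds at most $4p\varepsilon N$.
\end{proof}

The next lemma is the main tool. For one block, let $\bar a_k=\eta'\sum_{l\in\mathcal P_k}\beta_{j(l)}C_l$ and
\[
d_k=a_k-\bar a_k,\qquad D_k=\max\{\|a_k\|_H,\|d_k\|_H\},\qquad Y=\sum_{k}\ip{c_k}{x_k-y}+2\eta'\|C\|_H^2.
\]
Every covariance used below satisfies $H\preceq I$, because $\X\subseteq\mathbb B^p$. Thus $\|x_k-y\|\le D_k$ and $\|Hd_k\|\le D_k$.

\begin{lemma}\label{block}
Run $\mathrm{Block}(y,H,\eta')$ with $0\preceq H\preceq I$, $0<\eta'\le\eta$ and $\|c_k\|\le G$, and condition on the history before the block. Then $\|a_k\|,\|d_k\|\le\gamma/20$. Suppose that there are vectors $h_k$, determined before the block, and random variables $\zeta_k$ such that
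\begin{equation}
|\ip{\E_kc_k-h_k}{Hd_k}|\le L_1D_k^{1+\nu}+1/T+\zeta_k.\label{hyp}
\end{equation}
Then $\E Y\le M\varpi+\sum_k\E\zeta_k$.
\end{lemma}
\begin{proof}
The elements of $\mathcal P_k$ have distinct levels $j(l)<J$, and $\|C_l\|/q_l\le GM$. So $\|a_k\|$ and $\|d_k\|$ are at most $8\eta GMJ\le\gamma/20$.

Partition the block into consecutive windows of length $2^j$. Let $E_j$ be the sum over these windows of the squared $H$-norm of the window sum of the $c_k$. Put $\mathcal E=\sum_{j<J}E_j$, and note that $E_J=\|C\|_H^2$ and $E_0\le MG^2$. In $\sum_k\ip{c_k}{H\bar a_k}$, each $C_l$ is paired with the sum over the next window of the same length. Expanding squares and summing by parts gives
\begin{align}
\sum_k\ip{c_k}{H\bar a_k}&=\frac{\eta'}2\sum_{j=0}^{J-1}\beta_j(E_{j+1}-E_j)
=\frac{\eta'\beta_{J-1}}2E_J-4\eta'E_0+\frac{2\eta'}J(\mathcal E-E_0)\nonumber\\
&\ge2\eta'\|C\|_H^2-6\eta MG^2+\frac{2\eta'}J\mathcal E.\label{gain}
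\end{align}

Let $V_k=64\eta'^2\sum_{l\in\mathcal P_k}\|C_l\|_H^2/q_l$. Each $l$ belongs to $2^{j(l)}=Mq_l$ of the sets $\mathcal P_k$, so $\sum_kV_k\le64\eta'^2M\mathcal E$. Since $\sum_{l\in\mathcal P_k}q_l\le1$, the Cauchy--Schwarz inequality gives $\|\bar a_k\|_H^2\le V_k$. The coin $\chi_l$ is drawn after $C_l$ is determined, so the vectors $(\chi_l/q_l-1)C_l$ are martingale differences in $l$. Hence $\E d_k=0$, $\E\|d_k\|_H^2\le\E V_k$ and $\E\|a_k\|_H^2\le4\E V_k$. It follows that
\begin{equation}
\sum_k\E D_k^2\le320\,\eta'^2M\,\E\mathcal E.\label{var}
\end{equation}

The vector $d_k$ is determined before step $k$, and $\E\ip{h_k}{Hd_k}=0$. Therefore $\E\ip{c_k}{Hd_k}=\E\ip{\E_kc_k-h_k}{Hd_k}$. With $\rho=K^{-1/2}$ we have $D_k^{1+\nu}\le\rho^{1+\nu}+\rho^{\nu-1}D_k^2$. Since $x_k-y=-H\bar a_k-Hd_k$, inequalities \eqref{hyp}--\eqref{var} yield
\[
\E Y\le M\varpi+\sum_k\E\zeta_k+\eta'\Big(320L_1\rho^{\nu-1}\eta'M-\frac2J\Big)\E\mathcal E.
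\]
The last term is nonpositive by \eqref{par}.
\end{proof}

For a continuous function $\phi$ on $\X_\xi$ and a point $u\in\X$, define
\[
\smax_{\eta'}(\phi)=\frac1{\eta'}\ln\Big(\frac1{\operatorname{vol}\X_\xi}\int_{\X_\xi}e^{\eta'\phi}\Big),\qquad\mathcal U(u)=\X_\xi\cap(u+3\xi\mathbb B^p).
\]

\begin{lemma}\label{soft}
$\smax_{\eta'}(\phi)$ is nondecreasing in $\eta'>0$, and $\inf_{\mathcal U(u)}\phi\le\smax_{\eta'}(\phi)+(p\ln T)/\eta'$.
\end{lemma}
\begin{proof}
Monotonicity is Jensen's inequality. The set $(1-\xi)((1-\xi)u+\xi\X)$ lies in $\mathcal U(u)$ and has volume $\xi^p\operatorname{vol}\X_\xi$, which gives the inequality.
\end{proof}

\medskip
\noindent\emph{B. Proof of Theorem 1}

\begin{lemma}\label{jensen}
Let a probability measure $\mu$ on $\X_\xi$ have mean $y$ and covariance $H$, and let $\|a\|\le1/32$. Then $y-Ha\in\X_\xi$. If $\psi\ge0$ is convex and $\psi(y)=0$, then $\psi(y-Ha)\le\frac18\E_\mu\psi$.
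\end{lemma}
\begin{proof}
The function $1-16\ip a{u-y}$ is a probability density with respect to $\mu$, with values in $[0,2]$. The measure it defines has mean $y'=y-16Ha$. So $y'\in\X_\xi$ and $\psi(y')\le2\E_\mu\psi$. Now use $y-Ha=\frac{15}{16}y+\frac1{16}y'$.
\end{proof}

There are at most $K+1$ blocks, so the communication cost is $\tO(K)$. By Lemmas~\ref{block} and~\ref{jensen}, $x_k\in\X_\xi$. Dividing the losses by $\lambda$ reduces the theorem to the case $\lambda=1$. Let $\bar\psi_k=\Lambda^{-1}\sum_{t\in\text{step }k}\sum_\ell\psi_t^\ell$. Conditional on the steps of a block, $\hat\psi$ has mean $\sum_k\bar\psi_k$, where the sum is over that block.

(i) \emph{Verification of \eqref{hyp}.} Let $\bar\sigma_t^\ell=\mathbf 1\{g_t^\ell(y)>0\}$ and
\[
h_k=\nabla F_k(y)+\frac1\Lambda\sum_{t\in\text{step }k}\sum_\ell\bar\sigma_t^\ell\nabla g_t^\ell(y).
\]
By Assumption~2, $h_k$ is determined before the block. Dropping indices, write
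\[
\sigma\nabla\hat z-\bar\sigma\nabla g(y)=\bar\sigma(\nabla\hat z-\nabla g(y))+(\sigma-\bar\sigma)\nabla\hat z.
\]
The first term has norm at most $LD_k^\nu+\varepsilon$. If $\sigma\ne\bar\sigma$, then $|\hat z(y)|\le|\hat z(y)-g(y)|\le LD_k^{1+\nu}+\varepsilon$. In that case Lemma~\ref{jensen}, applied to $\pm d_k$, gives
\[
|\ip{\nabla\hat z}{Hd_k}|\le|\hat z(y)|+\max_\pm\psi(y\pm Hd_k)\le LD_k^{1+\nu}+\varepsilon+\tfrac18\E_\mu\psi.
\]
Also, $\|\E_k\hat c_k-\nabla F_k(y)\|\le LD_k^\nu+2p\varepsilon$ by Lemma~\ref{est}. Since $2(p+m)\varepsilon\le1/T$, adding these bounds proves \eqref{hyp} with $\zeta_k=\frac18\E_\mu\bar\psi_k$.

(ii) \emph{The potential.} Let $\Phi=\sum_k\ip{c_k}{x_k}+\smax_\eta(-Q)$, where the sum is over the steps played so far. Initially $\Phi=0$. By \eqref{sizes}, $\eta|\ip C{u-y}|\le1$ and $0\le\eta\hat\psi\le1/2$. Using $e^z\le1+z+z^2$ for $z\le1$, the change of $\Phi$ in one block is
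\begin{align*}
&\sum_k\ip{c_k}{x_k-y}+\frac1\eta\ln\E_\mu e^{-\eta\ip C{u-y}-\eta\hat\psi/2}\\
&\quad\le\sum_k\ip{c_k}{x_k-y}-\frac12\E_\mu\hat\psi+2\eta\|C\|_H^2+\frac\eta2\E_\mu\hat\psi^2
\ \le\ Y-\frac14\E_\mu\hat\psi.
\end{align*}
Lemma~\ref{jensen} gives $\zeta_k+\bar\psi_k(x_k)\le\frac14\E_\mu\bar\psi_k$. Applying Lemma~\ref{block} and summing over blocks, we obtain for the final value of $\Phi$
\begin{equation}
\E\Big[\Phi+\sum_{k=1}^N\bar\psi_k(x_k)\Big]\le N\varpi.\label{pot1}
\end{equation}

(iii) \emph{The comparator.} Let $Z=\frac12\sum_{\text{blocks}}\hat\psi-\sum_{k=1}^N\bar\psi_k$. Since $e^z\le1+2z$ on $[0,1]$, the conditional expectation of $e^{\eta\hat\psi(u)/2}$ given the steps of its block is at most $\exp(\eta\sum_k\bar\psi_k(u))$. Hence $\E e^{\eta Z(u)}\le1$ for each fixed $u$. By Jensen's inequality, $\E\smax_\eta(Z)\le0$.

Replace $\nabla F_k(x_k)$ by $\hat c_k$ and $z_t^\ell$ by $\hat z_t^\ell$ in \eqref{kkt}. By Lemma~\ref{est}, this changes the expected regret by $\tO(\sqrt T)$. The regret of the copy against $u$, divided by $\Lambda$, then becomes
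\[
\sum_k\big(\ip{c_k}{x_k-u}+\bar\psi_k(x_k)-\bar\psi_k(u)\big)=\sum_k\big(\ip{c_k}{x_k}+\bar\psi_k(x_k)\big)-Q(u)+Z(u).
\]
Both $Q$ and $Z$ are $2GN$-Lipschitz. By Lemma~\ref{soft}, the supremum of this expression over $u\in\X$ is at most
\[
\Phi+\sum_k\bar\psi_k(x_k)+\smax_\eta(Z)+\frac{2p\ln T}\eta+36G.
\]
By \eqref{pot1} and \eqref{sizes}, its expectation is $\tO(R_*)$. Since $\Lambda=\tO(1)$, the theorem follows.\hfill$\square$

\medskip
\noindent\emph{C. Proof of Theorem 2}

We use three facts from \cite[Section~5]{LV} about a real log-concave random variable $X$ with mean $0$ and variance $1$. Its density is at most $1$, $\Pr(X\ge0)\ge1/e$, and $\Pr(|X|>z)\le e^{1-z}$. The first two give $\Pr(X\ge z)\ge1/e-z$ for $z\ge0$. When $Q$ is convex and $u\sim\mu$, these facts apply to $X=\ip\theta{v(u)}$ for each unit vector $\theta$.

\begin{lemma}\label{lc}
Let $Q$ be convex and continuous, and use the notation \eqref{v}--\eqref{cut}. There is an absolute constant $t_0>0$ such that:

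(a) $y+H^{1/2}z\in\X_\xi$ whenever $\|z\|\le1/3$.

(b) $\ln\E_\mu e^{\ip a{u-y}}\le\|a\|_H^2$ whenever $\|a\|_H\le t_0$.

(c) $1+\|v(u)\|\le7p+3\Delta(u)$ for all $u\in\X_\xi$.

(d) For every unit $\theta$, the function $\eta_sQ+\kappa$ is convex and $\E_\mu e^{-2\kappa}\le e^{-1/100}$.
\end{lemma}
\begin{proof}
If (a) failed, separation would give a unit $\theta$ with $\ip\theta v<1/3$ on $\X_\xi$. This contradicts $\Pr(X\ge1/3)>0$. The tail bound gives $\E e^{zX}=1+z^2/2+\mathcal O(|z|^3)$ for $|z|\le1/2$, with an absolute constant, which proves (b).

For $u\in\X_\xi$ and $\tau\in(0,1)$, the map $u'\mapsto(1-\tau)u'+\tau u$ sends $\X_\xi$ into itself and has Jacobian $(1-\tau)^p$. By convexity of $\Delta$, the image $A'$ of a measurable set $A\subseteq\X_\xi$ satisfies
\begin{equation}
\mu(A')\ge(1-\tau)^pe^{-\tau\Delta(u)}\int_Ae^{\tau\Delta}\,d\mu.\label{hom}
\end{equation}
For (c), assume $v(u)\neq0$ and take $\theta=v(u)/\|v(u)\|$, $A=\{\ip\theta v\ge0\}$ and $\tau=1/(p+1+\Delta(u))$. Since $-\ln(1-\tau)\le1/(p+\Delta(u))$, we get $\mu(A')\ge e^{-2}$. On $A'$ we have $\ip\theta v\ge\tau\|v(u)\|$. Chebyshev's inequality gives $\tau\|v(u)\|\le e$, which implies (c).

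For (d), note that $\eta_sQ+\kappa$ is the maximum of $\eta_sQ$ and of $(1-\frac3{800p})\eta_sQ$ plus an affine function. Next, take $A=\X_\xi$ and a minimizer $u$ of $Q$ in \eqref{hom}. Jensen's inequality and $\tau\to0$ give $\E_\mu\Delta\le p$. With probability at least $1/e-0.2>0.16$, we therefore have both $\ip\theta v\ge0.1$ and $\Delta\le10p$, and then $\kappa\ge0.05$. Thus $\E_\mu e^{-2\kappa}\le1-0.16(1-e^{-0.1})\le e^{-1/100}$.
\end{proof}

By (d), $Q$ stays convex. Each block starts with $\eta_s\|S\|_H<\gamma$, so
\begin{equation}
\|v(x_k)\|\le4\gamma+\|a_k\|\le5\gamma.\label{near}
\end{equation}
By (a), the decisions and the block centers lie in $\X_\xi$. By \eqref{sizes}, $\eta_s\|S\|_H\le2\gamma$ at all times.

Let $\mathcal V=\bigcup_{u\in\mathcal X_T}\mathcal U(u)$, and call a cut \emph{valid} if it vanishes on $\mathcal V$. As long as all cuts are valid, $Q$ is at least its linear part $\ip{\sum_kc_k}\cdot$, with equality on $\mathcal V$.

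\begin{lemma}\label{dir}
Condition on a history before stage $s$ in which all cuts are valid. The probability that stage $s$ produces an invalid cut is $\tO(1/T)$.
\end{lemma}
\begin{proof}
Consider a record, and put $a=H^{1/2}\nabla g_t^\ell(x_k)$. For $u\in\mathcal V$, the definition of $\mathcal X_T$ gives
\begin{equation}
\ip a{v(u)-v(x_k)}=\ip{\nabla g_t^\ell(x_k)}{u-x_k}\le-g_t^\ell(x_k)+3\xi\le-\xi.\label{sep}
\end{equation}
For such $u$ we have $\Delta(u)\le2\eta GN\le T$, so $\|v(u)-v(x_k)\|\le T^2$ by Lemma~\ref{lc}(c). As $\mathcal V$ is nonempty, \eqref{sep} gives $T^{-3}\le\|a\|\le1$. With $\hat a=a/\|a\|$, \eqref{near} and \eqref{sep} also give
\begin{equation}
\ip{\hat a}{v(u)}\le5\gamma\qquad\text{for all }u\in\mathcal V.\label{half}
\end{equation}

Both $a$ and the decision to make a record are determined without $w$. Conditionally on them, $w$ is standard normal. For scalar standard normal $X$ we have $\E[(X^2-1)\ln|X|]=1$, so rotation invariance gives
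\[
\E[\sign\ip aw\,w]=\sqrt{2/\pi}\,\hat a,\qquad\E[\ln|\ip aw|\,(ww^\top-I)]=\hat a\hat a^\top.
\]
Fix $\ell$ and take its first $N_0$ records in the stage. The centered entries of these two statistics are martingale differences, which we pad with zeros if there are fewer records. For $q=\ln T$, their $L^q$ norms are $\mathcal O(\ln^2T)$. Martingale differences satisfy $\|\sum_iX_i\|_q^2\le(q-1)\sum_i\|X_i\|_q^2$ for $q\ge2$ \cite{Rio}. By Markov's inequality and the choice of $N_0$, each averaged entry is at most $\gamma/(2p)$ in absolute value, except with probability $e^{-q}=1/T$.

Next, $|d-\ip aw|\le\varepsilon\|w\|$. Except with probability $N_0(p+1)/T$, all these records have $|\ip{\hat a}w|\ge1/T$ and $\|w\|^2\le T$. Then $d$ has the sign of $\ip aw$, and replacing $\ip aw$ by $d$ changes the matrix statistic by at most $2T^{-3/2}\le\gamma/2$ in operator norm.

Let $A$ and $\Sigma$ be the averages of $\hat a$ and $\hat a\hat a^\top$ over the records. We have shown that, except with probability $\tO(1/T)$, every alarm of the stage satisfies
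\[
\|\hat A-\sqrt{2/\pi}\,A\|\le\gamma,\qquad\|\hat\Sigma-\Sigma\|\le\gamma.
\]
Assume this, let $\theta'$ be the selected vector, and let $v=v(u)$ with $u\in\mathcal V$.

If $\|\hat A\|\ge\sqrt\gamma$, then \eqref{half} gives $\ip{\hat A}v\le5\gamma+\gamma\|v\|$. Hence $\ip{\theta'}v\le5\sqrt\gamma(1+\|v\|)$.

Otherwise $\|A\|\le3\sqrt\gamma$. By \eqref{half} and $|z|=2[z]_+-z$, the average of $|\ip{\hat a}v|$ is at most $10\gamma+3\sqrt\gamma\|v\|$. This average bounds $\ip{\Sigma\theta'}v$. Since $\Sigma$ has trace $1$, the largest eigenvalue $\hat\lambda$ of $\hat\Sigma$ is at least $1/p-\gamma\ge1/(2p)$, and
\[
\hat\lambda\ip{\theta'}v\le\ip{\Sigma\theta'}v+\gamma\|v\|\le10\sqrt\gamma(1+\|v\|).
\]

In both cases $\ip\theta v\le21p\sqrt\gamma(1+\|v\|)$. For small $\gamma_0$ this is at most $(1+\|v\|)/(800p)$. Lemma~\ref{lc}(c) now gives $\kappa(u)=0$.
\end{proof}

Let $\mathcal A$ be the event that all cuts are valid. There are at most $\bar s$ stages, so $\Pr(\mathcal A^c)=\tO(1/T)$. There are at most $N/M+\bar s$ blocks, so the communication cost is $\tO(K)$.

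(i) \emph{Each completed stage lowers the potential.} In stage $s$, let
\[
\Phi=\sum_k\ip{c_k}{x_k}+\smax_{\eta_s}(-Q)+\frac{p\ln T}{\eta_s}.
\]
For each block, define $Y$ using its own center and the steps actually played. If a block has total $C$ and the earlier blocks of the stage have total $S'$, its center is $y-4\eta_sHS'$. Since $2\ip C{HS'}=\|S'+C\|_H^2-\|S'\|_H^2-\|C\|_H^2$, summing over the stage gives
\[
\sum_k\ip{c_k}{x_k-y}=\sum Y-2\eta_s\|S\|_H^2.
\]
With $\eta_s$ held fixed, the change of $\Phi$ over the stage is therefore
\begin{equation}
\sum Y-2\eta_s\|S\|_H^2+\frac1{\eta_s}\ln\E_\mu e^{-\eta_s\ip S{u-y}-\kappa}.\label{chg}
\end{equation}

Take $\gamma_0$ so small that $4\gamma\le t_0$ and $\gamma^2\le1/200$. Without an alarm, Lemma~\ref{lc}(b) bounds \eqref{chg} by $\sum Y-\eta_s\|S\|_H^2$. With an alarm, the Cauchy--Schwarz inequality and Lemma~\ref{lc}(b),(d) bound it by $\sum Y-1/(200\eta_s)$. For a completed stage, both bounds are at most $\sum Y-\gamma^2/\eta_s$. By Lemma~\ref{soft}, passing from $\eta_s$ to $\eta_{s+1}$ raises $\Phi$ by at most $\alpha(p\ln T)/\eta_s=\gamma^2/(2\eta_s)$.

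A completed stage thus changes $\Phi$ by at most $\sum Y-\gamma^2/(2\eta_s)$. For a stage cut off at step $N$, we add $\ip S\cdot$ to $Q$ in the analysis, and the change is at most $\sum Y$.

(ii) \emph{The stages do not run out.} On $\mathcal A$, Lemma~\ref{soft} gives, at the end of any stage and for every $u\in\mathcal X_T$,
\begin{equation}
\sum_k\ip{c_k}{x_k-u}\le\Phi+9G.\label{low}
\end{equation}
By \eqref{sizes} and $\|a_k\|\le\gamma/20$, a block of $k$ steps has $|Y|\le Gk$. If stage $s$ is completed, then (i) and \eqref{low} imply
\[
-2GN-9G\le\Phi\le\frac{p\ln T}\eta+GN-\frac{\gamma^2}{2\eta_s}.
\]
Hence $(1+\alpha)^s\le2(p\ln T+T)/\gamma^2$, that is, $s\le\bar s-2$. On $\mathcal A$, the last line of Algorithm~2 is never reached.

(iii) \emph{Regret.} For each block that starts, let $Y^\circ$ be the value that $Y$ would take if the block were continued to $M$ steps, ignoring alarms and the horizon. With $h_k$ equal to $\nabla F_k$ at the center of the block, Lemma~\ref{est} gives \eqref{hyp} with $\zeta_k=0$. By Lemma~\ref{block}, $Y^\circ$ has conditional expectation at most $M\varpi$ given the history before the block.

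At most $\bar s$ blocks are cut short, and each has $|Y-Y^\circ|\le2GM$. Summing over all blocks,
\[
\E\sum Y\le(N/M+\bar s)M\varpi+2\bar sGM=\tO(R_*).
\]
On $\mathcal A$, (i) and \eqref{low} bound $\sup_{u\in\mathcal X_T}\sum_k\ip{c_k}{x_k-u}$ by $(p\ln T)/\eta+\sum Y+9G$. Both this supremum and $|\sum Y|$ are always at most $2GN$, so $\mathcal A^c$ contributes $\tO(1)$ to the expectation. Lemma~\ref{est}, \eqref{sizes} and multiplication by $\Lambda$ give the regret bound.

(iv) \emph{Violation.} Assumption~5 implies $g_t^\ell\le2$ on $\X$. Values at most $4\xi$ contribute at most $4m$ to $\CCV(T)$. Fix $\ell$ and a stage. Each iteration with $g_t^\ell(x_k)>4\xi$ produces a record with conditional probability $1/2$, and the stage ends no later than the step containing record number $N_0$. The expected number of such iterations in the stage is thus at most $2N_0+\Lambda$. By (ii), summing over stages, constraints and the two copies gives
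\[
\E[\CCV(T)]\le4m+4m\bar s(2N_0+\Lambda)+2mT\cdot\tO(1/T)=\tO(1).
\]
This completes the proof.\hfill$\square$

\medskip
\noindent\emph{D. Proof of Theorem 3}

With $g_t^\ell\equiv-1$ we have $\mathcal X_T=\X$, and the two regrets coincide. It suffices to prove each of the two terms of the bound for some distribution over instances.

(i) \emph{The first term.} Let $f_{i,t}(x)=\sigma_tx^{(1)}$ for all $i$, with independent uniform signs $\sigma_t$. The expected regret is at least $r\,\E|\sum_t\sigma_t|\ge r\sqrt{T/2}$.

Put $h=b(2+\ln(1+T))$ and $P=\lceil8h\rceil$. If $P>T$, the second term is $\mathcal O(\sqrt T)$ and we are done. Assume from now on that $P\le T$.

(ii) \emph{Regret dominates tracking error.} Take $P$ phases of $\lfloor T/P\rfloor$ iterations, with zero losses afterwards. Let $\sigma_1,\dots,\sigma_P$ be independent uniform signs, $s=r/(8\sqrt P)$, $y_0=0$ and
\[
y_k=y_{k-1}+s\sigma_k\mathbf 1\{|y_{k-1}|<r/2\}.
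\]
In phase $k$, use \eqref{ex} with target $y_k$. These losses satisfy Assumptions 2--3, because $z\mapsto\frac12\sign(z)|z|^\nu$ is bounded by $1$ on $[-2,2]$ and has $\nu$-H\"older constant at most $1$.

The sequence $y_k$ is a martingale with $|y_k|\le r$. By Chebyshev's inequality, it freezes with probability at most $4Ps^2/r^2=1/16$. Let $W$ collect all random seeds of the algorithm. A decision in phase $k$ is a function of $W$ and $\sigma_1,\dots,\sigma_k$, and $y_P-y_k$ has mean zero given these. Using the comparator $(y_P,0,\dots,0)\in\X$, we obtain
\begin{equation}
\E[\Reg(T)]\ge\frac1{2n^2}\sum_{i=1}^n\sum_{k=1}^P\sum_{t\in\text{phase }k}\E|x_{i,t}^{(1)}-y_k|^{1+\nu}.\label{track}
\end{equation}

(iii) \emph{The transcript has little entropy.} Let $\Pi$ be the sequence of $T$ strings, possibly empty, broadcast by agent~1. A nonnegative integer variable with mean $z$ has entropy at most $z+z\ln(1+1/z)$ nats, and this bound is concave and increasing in $z$. Apply it to the lengths of the strings, and add $\ln2$ per bit for their contents. The entropy of $\Pi$ is then at most $b(2+\ln(1+T/b))\le h$. By the chain rule, the mutual informations $I_k=I(\sigma_k;\Pi\mid W,\sigma_1,\dots,\sigma_{k-1})$ satisfy $\sum_kI_k\le h$.

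(iv) \emph{The tracking error is large.} For $i\ne1$, every decision $x_{i,t}$ is a function of $(\Pi,W)$. For $t$ in phase $k$, guess that $\sigma_k=1$ if $x_{i,t}^{(1)}\ge y_{k-1}$, and that $\sigma_k=-1$ otherwise. The guess depends only on $(\Pi,W,\sigma_1,\dots,\sigma_{k-1})$. By Pinsker's inequality, it is wrong with probability at least $1/2-\sqrt{I_k/2}$. If it is wrong and the walk has not frozen, then $|x_{i,t}^{(1)}-y_k|\ge s$. Hence
\[
\E|x_{i,t}^{(1)}-y_k|^{1+\nu}\ge s^{1+\nu}\big(7/16-\sqrt{I_k/2}\big).
\]
The average of $\sqrt{I_k/2}$ over the phases is at most $\sqrt{h/(2P)}\le1/4$. Since $P\lfloor T/P\rfloor\ge T/2$, \eqref{track} gives
\[
\E[\Reg(T)]\ge\frac{n-1}{2n^2}\cdot\frac T2\cdot\frac3{16}\Big(\frac r{8\sqrt P}\Big)^{1+\nu}.
\]
As $r\le1$ and $P=\mathcal O(b\ln T)$, this proves the second term.\hfill$\square$

\end{document}
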